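\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Optimal Regret--Computation Trade-offs for Linear Bandits\\ with Changing Arm Sets via Guessing and Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear bandits in which each round, arm selection included, must fit in $B$ operations. The CS-LB algorithm of Yang, Xie and Lian has regret $\tO(l\sqrt{MT})$ on a fixed arm set that a warm-up has split into $M$ clusters of rank at most $l$. They left changing arm sets open. We allow $J$ successive sets of $N\ge d^2$ arms in $\mathbb R^d$. We determine the minimax regret up to logarithmic factors for every $J$, every horizon $T$, and every budget from a constant up to order $N/\sqrt d$. For $B\ge d$ and $T\ge JNd/B$ it is
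\[
\sqrt{dT}+\frac NB\left(J\sqrt d+d\sqrt J\right).
\]
Our algorithm needs no warm-up. The lower bound covers all learners, and for $J\ge2$ it survives an unlimited warm-up. For a fixed arm set of any size and rank $r$, we also obtain regret $\tO(\sqrt{rT}+M)$ at the per-round cost of CS-LB.
\end{abstract}

\section{Introduction}
A linear bandit learner repeatedly picks one of $N$ arms, each described by a vector in $\mathbb R^d$, and observes a noisy linear reward. When decisions have deadlines, the learner may have no time to update a $d\times d$ matrix in each round, let alone to score every arm.

Matrix sketches \cite{SOFUL,CBSCFD} shorten the update, but their error can make the regret linear. Yang, Xie and Lian \cite{CSLB} avoid this error by splitting the arms into $M=N^l_{\mathcal A}$ clusters of rank at most $l$. Their main theorem gives regret $\tO(l\sqrt{MT})$, and an update costs $O(l^2d)$. For arms in general position this bound is $\tO(\sqrt{lNT})$. The stated cost omits the search inside a cluster. Moreover, the warm-up reads every arm, so the arm set cannot change. The authors name this last restriction as future work.

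When the arm set changes, reading it takes $Nd/B$ rounds, and the learner must play something meanwhile. Waiting for $J$ such scans can cost regret of order $JNd/B$. We propose the Guess-and-Audit Linear Bandit (GA-LB) algorithm, which lowers this cost by a factor of order at least $\sqrt{\min\{J,d\}}$, up to logarithms. Our contributions are the following.
\begin{itemize}
\item \textbf{Guess-and-Audit Framework.} The learner guesses a good arm in a new set from a few coordinates of each arm. It trains the guessing rule by auditing randomly chosen arms.
\item \textbf{Regret under a Hard Budget.} GA-LB has regret $\tO(\sqrt{rT}+\Gamma)$ without a warm-up, even at a constant number of operations per round. Here $r\le d$ is the rank of the arms, and $\Gamma\le (N/B)(J\sqrt d+d\sqrt J)$ is defined in \eqref{eq:Gamma} (Theorem \ref{thm:upper}).
\item \textbf{Matching Lower Bound.} Every learner has worst-case regret $\Omega(\min\{T,\sqrt{dT}+\Gamma\})$ at every horizon, however it stores or preprocesses the arms (Theorem \ref{thm:lower}).
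\item \textbf{Fixed Arm Sets.} In the setting of \cite{CSLB}, and at the same per-round cost, we improve their bound by a factor of at least $\sqrt l$, up to logarithms, for every arm set and horizon (Theorem \ref{thm:fixed}).
\end{itemize}

\section{Related Work}
\textbf{Linear Bandits.}
OFUL \cite{OFUL} has regret $\tO(d\sqrt T)$. Without a limit on computation, $\tO(\sqrt{dT})$ is classical for finitely many arms. Phased elimination attains it for a fixed set \cite{LS}, and the layered algorithms of \cite{Auer,Chu} attain it for sets chosen in advance. We claim no novelty for this rate, and our last stage uses Auer's layering. Jin \cite{Jin} showed that the rate is unattainable when the arm sets may depend on the history.

\textbf{Sketching and Fast Bandits.}
SOFUL \cite{SOFUL}, CBSCFD \cite{CBSCFD} and DBSLinUCB \cite{DBS} sketch the covariance matrix. CBL \cite{CBL}, the successor of CS-LB, keeps the same regret bound and lowers the update cost to $O(l^2)$. The works closest to our question are \cite{Sublinear}, which uses inner product search for slowly changing arm sets, and \cite{Tong}, which works with a small candidate set and pays an additive term independent of $T$. We know of no published matching bounds for changing arm sets under a hard budget.

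\textbf{Borrowed Tools.}
Coordinate sampling for inner products comes from \cite{CHW}, and random probes for widths from \cite{SS}. An estimator that either predicts accurately or asks for samples appears in \cite{CGO}. The update of our guessing rule is that of the preference perceptron \cite{SJ} and of online inverse optimization \cite{BPS}. The lower bound uses the change of measure of \cite{ACFS}. Theorem \ref{thm:fixed} uses Point-SAGA \cite{Defazio} and a reweighting in the spirit of \cite{CCLY}. Our contribution is the trade-off itself, and the auditing scheme that combines these tools to attain it.

\section{Problem Setting}
\subsection{Notation and Definition}
We write $[N]=\{1,\dots,N\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_A=\sqrt{x^\top Ax}$. Throughout, $d\ge2$, $\delta\in(0,1/2]$, and
\[
q=\lceil C_0\ln(NdT/\delta)\rceil .
\]
The constants $B_0,C_0,C_1$ are universal and sufficiently large. The notation $\tO$ hides fixed powers of $q$.

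\subsection{Stochastic Linear Bandits}
The $T$ rounds are divided into at most $J$ \emph{segments}. Each segment has its own arms $x^1,\dots,x^N\in\mathbb R^d$, which need not be distinct. The segments and their arms are fixed in advance but unknown to the learner, who is told when a new segment starts. Let $r\ge1$ be the dimension of the span of all arms of all segments. The setting of \cite{CSLB} is $J=1$.

Within a segment, put $\mu(i)=\langle x^i,\theta^*\rangle$ and $\Delta(i)=\max_j\mu(j)-\mu(i)$. In round $t$ the learner names an index $i_t$ and observes $y_t=\mu(i_t)+\eta_t$. Its regret is $Regret(T)=\sum_{t\le T}\Delta(i_t)$. It knows $N,d,T,J$, but not $r$.

\begin{assumption}\label{as:1}
All arms and $\theta^*$ have norm at most $1$. Given the past and $i_t$, the noise $\eta_t$ is $1$-sub-Gaussian.
\end{assumption}
This is the assumption of \cite{CSLB} after rescaling. With their constants $R,L,S$, our upper bounds are multiplied by $\max\{R,LS\}$. For changing arm sets we also use independence, as in \cite{Auer,Chu}.
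\begin{assumption}\label{as:2}
We have $\eta_t=\eta_{t,i_t}$, where $(\eta_{t,i})$ is a table of independent $1$-sub-Gaussian variables.
\end{assumption}

\subsection{Computation Efficiency}
The current arms are stored in a read-only $N\times d$ array. An \emph{operation} is one of the following: reading an entry, accessing memory, a comparison, a step of real arithmetic (including roots and logarithms), or drawing a uniform or Gaussian variable. A learner has \emph{budget $B$} if it performs at most $B$ operations in every round. A \emph{warm-up} is extra computation on the first array before round $1$.

A full scan takes $D$ rounds, and scanning every array occupies at most $T'$ rounds, where
\[
D=Nd/B,\qquad T'=\min\{T,JD\}.
\]
The price of the budget will be $\Gamma=\Gamma_1+\Gamma_2$, with
\begin{equation}\label{eq:Gamma}
\Gamma_1=\sqrt{JNT'/B},\qquad
\Gamma_2=\min\left\{T',\ \sqrt{DT'},\ N^{1/4}T'^{3/4},\ \sqrt{JNT'}\right\}.
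\end{equation}
The term $\Gamma_1$ is the cost of searching new arrays, and is paid even when $\theta^*$ is known. The term $\Gamma_2$ is the cost of learning which coordinates to read.

\subsection{Sketch}
We use two randomized sketches. Their errors do not depend on a spectral tail.

\textbf{Width sketch.} For a matrix $V\succ0$, draw independent \emph{probes} $u_1,\dots,u_q\sim\mathcal N(0,V^{-1})$. Then $\hat\sigma(x)=(q^{-1}\sum_j\langle u_j,x\rangle^2)^{1/2}$ estimates $\|x\|_{V^{-1}}$ in $O(qd)$ operations.

\textbf{Coordinate sketch.} For $\|w\|\le1$ and an integer $p$, the routine $Guess(w,p)$ draws $q$ groups of $16p$ independent coordinates, taking $j$ with probability $w_j^2/\|w\|^2$. For each arm $x$, it averages $x_j\|w\|^2/w_j$ within each group and takes the median over the groups. It returns the arm with the largest median, or arm $1$ if $w=0$. For $N\ge d$ it uses $O(qpN)$ operations.

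\section{Algorithm}
\subsection{Limitations of Existing Approaches}
\textbf{CS-LB \cite{CSLB} / CBL \cite{CBL}.} Clusters share no observations, so the number of clusters multiplies $T$ under the square root. A new arm set requires a new warm-up.

\textbf{Elimination \cite{LS,Auer,Chu}.} These methods read every arm before acting. Sampling coordinates against their ridge estimate does not help directly. The sampling variance grows with the squared norm of the estimate, which can be of order $d$.

\textbf{Inner product search \cite{Sublinear}.} For regret $\tO(d\sqrt T)$, the time per round is $N^{1-\Theta(1/(T^2\log^2T))}$, which approaches $N$ as $T$ grows.

\subsection{Guess-and-Audit Linear Bandits}
In this section $N\ge\max\{d^2,B\sqrt d\}$. GA-LB has the following components.

\textbf{Standby Arm.} We write the algorithm as a sequential program with pull instructions. Each round executes $\lfloor B/B_0\rfloor$ instructions, stopping early at a pull. If no pull is reached, the learner plays its current \emph{standby arm} and ignores the reward. Thus $u$ instructions occupy $O(1+u/B)$ rounds without a pull. Comparisons between estimates are coded so that both outcomes take equally long. A new segment interrupts the program and restarts it.

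\textbf{Race.} To \emph{prune at level $k$} means to keep the entries whose estimate is within $2^{1-k}$ of the largest estimate. A \emph{race} runs on a list of arms and ignores their features. An entry may carry a known bonus in $[0,3]$, which is added to its rewards. In phase $k=1,2,\dots$, the race pulls each surviving entry $q4^k$ times and prunes the averages at level $k$. When it is stopped, its \emph{winner} is any survivor.

\textbf{Persistent Estimator.} An estimator with accuracy $\eps\le1$ keeps a matrix $V$, a vector $f$, the estimate $\hat\theta=V^{-1}f$, and probes for $V$. Initially $V=I$ and $f=0$. Its state persists across segments.

\begin{algorithm}[!ht]
\caption{Query of arm $i$ to an estimator with accuracy $\eps$}\label{alg:query}
\begin{algorithmic}[1]
\STATE \emph{Test.} Copy $x=x^i$. If $\hat\sigma(x)\le\eps/4$, return $\langle x,\hat\theta\rangle$.
\STATE \emph{Measurement.} Pull arm $i$ for $n=\lceil q/\eps^2\rceil$ rounds. Let $Y$ be the total reward.
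\STATE \emph{Record.} Set $V\leftarrow V+(n/q)xx^\top$ and $f\leftarrow f+(Y/q)x$. Recompute $\hat\theta$ and draw new probes.
\RETURN $Y/n$
\end{algorithmic}
\end{algorithm}

If a segment ends during a measurement, the pulls made so far are still recorded, with $n$ equal to their number. An unfinished record stays \emph{pending} and is completed before the estimator's next query. Initialization is treated as a pending record.

\begin{lemma}\label{lem:est}
With probability at least $1-\delta/2$, every estimator used by GA-LB has the following properties, where $\eps$ is its accuracy. Each answer is within $\eps$ of $\mu(i)$. Over the whole horizon it makes $O(q^2r/\eps^2)$ pulls and completes $O(qr)$ measurements. A test takes $O(qd)$ operations and a record takes $O(qd^2)$.
\end{lemma}

\textbf{Guessing and Auditing.} Each segment opens with blocks indexed by $p=1,2,4,\dots,p^*$, where $p^*$ is the largest power of two not exceeding $d$. For block $p$ define
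\begin{gather*}
h=pN/B,\qquad Q=\lceil C_1qh\rceil,\qquad T_p=\min\{T,Jh\},\\
\gamma=\min\left\{1,\sqrt{D/T_p},(N/T_p)^{1/4},\sqrt{N/h}\right\},\qquad \kappa=\max\{\gamma,p^{-1/2}\},\\
U=\min\{D,N/\kappa^2\},\qquad m=\lceil hN/U\rceil .
\end{gather*}
Here $\kappa$ is the target accuracy. Up to logarithms, $U$ is the time needed to check all arms to that accuracy, by reading them or by pulling them, and $m$ is the number of arms that one block can check. Each index $p\ge2$ owns an estimator with accuracy $\kappa$ and a vector $w_p$, initially $0$. Both persist across segments.

\begin{algorithm}[!ht]
\caption{Block $p\ge2$; each of the four steps is allotted exactly $Q$ rounds}\label{alg:block}
\begin{algorithmic}[1]
\STATE \emph{Guess.} Complete the pending record of index $p$, if any. Let $g=Guess(w_p,p)$.
\STATE \emph{Audit.} Form a list $Z$ by the first rule that applies.\\
(a) If $h\kappa^2=N$, let $Z=[N]$.\\
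(b) If $U=N/\kappa^2$, let $Z$ consist of $m$ independent uniform arms.\\
(c) Otherwise, query independent uniform arms one after another. Start at most $m$ queries, and start none after $Q/2$ rounds. Let $Z$ contain only the arm with the largest answer.
\STATE \emph{Race} the entries of $Z$, the standby arm, and a separate entry for $g$ with bonus $3\kappa$. Let $a$ be the winner.
\STATE \emph{Update.} If the bonus entry did not win, replace $w_p$ by the projection of $w_p+\frac\kappa4(x^a-x^g)$ onto the unit ball. The change takes effect only if the block is completed.
\RETURN $a$
\end{algorithmic}
\end{algorithm}

A single audit will usually miss the best arm. But whenever an audit exposes a poor guess, $w_p$ moves towards $\theta^*$, and the total progress available is bounded. This gives the central estimate.

\begin{lemma}\label{lem:block}
With probability at least $1-\delta$, the following hold for every $p$. The sums range over the blocks of index $p$ in all segments:
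\[
\text{(i)}\quad h\sum_{\text{completed blocks}}\Delta(a)=\tO(\Gamma),\qquad
\text{(ii)}\quad\sum_{\text{blocks begun}}\ \sum_{t}\bigl(\mu(\text{standby})-\mu(i_t)\bigr)\le\tO(\Gamma).
\]
\end{lemma}

\textbf{Final Stage.} After the opening blocks, the learner scans the whole array. It uses $K=\lceil\frac12\log_2(2T)\rceil$ further persistent estimators $\mathcal E_1,\dots,\mathcal E_K$, where $\mathcal E_k$ has accuracy $2^{-k}$.

\begin{algorithm}[!ht]
\caption{GA-LB, run from the start of each segment}\label{alg:main}
\begin{algorithmic}[1]
\STATE Block $1$: use arm $1$ as the standby arm for $4Q$ rounds, and return it.
\FOR{$p=2,4,\dots,p^*$}
\STATE Run block $p$. Its output becomes the standby arm.
\ENDFOR
\STATE $Z\leftarrow[N]$
\FOR{$k=1,\dots,K$}
\STATE Query $\mathcal E_k$ on every arm of $Z$, and prune $Z$ at level $k$.
\ENDFOR
\STATE Play an arm of $Z$ until the segment ends.
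\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
\subsection{Regret Analysis}
\begin{theorem}\label{thm:upper}
Let $B\ge B_0$ and $N\ge\max\{d^2,B\sqrt d\}$. Under Assumptions \ref{as:1} and \ref{as:2}, GA-LB has budget $B$, uses no warm-up, and with probability at least $1-\delta$ satisfies
\[
Regret(T)=\tO\bigl(\sqrt{rT}+\Gamma\bigr).
\]
\end{theorem}
For smaller $N$, the bound holds with $N$ replaced by $\lceil\max\{d^2,B\sqrt d\}\rceil$. It suffices to treat the extra indices as copies of arm $1$.

\begin{theorem}\label{thm:lower}
Let $B\ge1$ and $N\ge\max\{d,16B\}$. For every $J$ and $T$, and every learner with budget $B$ and no warm-up, some instance with standard Gaussian noise has
\[
\E[Regret(T)]\ge c\min\bigl\{T,\ \sqrt{dT}+\Gamma\bigr\},
\]
where $c>0$ is universal. This holds even if only reads of the array are charged. For $J,T\ge2$, it also holds for learners with an unlimited warm-up.
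\end{theorem}

Take $\delta=1/(2T)$ and recall that $Regret(T)\le2T$. For $B\ge B_0$ and $N\ge\max\{d^2,16B\sqrt d\}$, the two theorems show that the minimax expected regret is
\[
\widetilde\Theta\bigl(\min\{T,\ \sqrt{dT}+\Gamma\}\bigr).
\]
Three cases of \eqref{eq:Gamma} illustrate the trade-off:
\[
\Gamma\asymp
\begin{cases}
(N/B)\,(J\sqrt d+d\sqrt J), & B\ge d,\ T\ge JD,\\
\min\{\sqrt{JNT},\ JN\sqrt d\}, & B=O(1),\\
\min\{Nd/B,\ N\sqrt{d/B}\}, & J=1,\ T\ge D.
\end{cases}
\]
In the first case, the price grows like $\sqrt J$ over the first $d$ arm sets. Each later set adds order $N\sqrt d/B$, which is a factor $\sqrt d$ less than the time needed to read it.

For a fixed arm set, a separate procedure needs neither a condition on $N$ nor Assumption \ref{as:2}.

\begin{theorem}\label{thm:fixed}
Let $J=1$ and $B\ge B_0$. Under Assumption \ref{as:1}, there is a learner with budget $B$ and no warm-up such that, with probability at least $1-\delta$,
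\[
Regret(T)=\tO\bigl(\sqrt{rT}+Nd/B\bigr).
\]
\end{theorem}

We compare this with the main theorem of \cite{CSLB}. CS-LB computes a $d$-dimensional score for each arm of its active cluster. It activates every cluster within $M$ rounds, and some cluster has at least $N/M$ arms. Its worst-case cost per round is therefore $\Omega(Nd/M)$.

At that budget, Theorem \ref{thm:fixed} gives $\tO(\sqrt{rT}+M)$. Since $r\le lM$ and $\min\{M,T\}\le\sqrt{MT}$, the regret is at most $\tO(\sqrt{lMT})$, against their $\tO(l\sqrt{MT})$. For arms in general position, even the smaller budget $B=\Theta(d)$ gives $\tO(\sqrt{dT}+N)$, against their $\tO(\sqrt{lNT})$. All proofs are in the Appendix.

\subsection{Computation Analysis}
The budget holds in every round of every run, by construction. It covers reading arms, selecting an arm, and initialization. Besides the input array, GA-LB stores $\tO(N+d^2)$ numbers.

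The bound $\Gamma\le(N/B)(J\sqrt d+d\sqrt J)$ holds for all $B$ and $T$. Within the range of Theorem \ref{thm:upper}, a budget $B\ge N(J+\sqrt{Jd})/\sqrt T$ therefore suffices for the rate $\tO(\sqrt{dT})$ of an unconstrained learner.

\section{Conclusion}
We determined, up to logarithmic factors, how the regret of a linear bandit with a large, changing arm set depends on the time allowed per round. We also improved the guarantee of CS-LB in its own setting.

The results are theoretical and assume exact arithmetic and changes that are announced and fixed in advance. The trade-off outside the stated range of $N$ and $B$ remains open in general. So does the case of a single arm set with a free warm-up, which our lower bound does not cover.

\begin{thebibliography}{99}\small
\bibitem{CSLB} H. Yang, H. Xie, D. Lian. Efficient linear bandits via cluster-aware sketching. arXiv:2609.27594, 2026.
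\bibitem{CBL} H. Yang, H. Xie, D. Lian. Coordinate basis linear bandits with sublinear regret over low-rank clusters. arXiv:2611.25424, 2026.
\bibitem{SOFUL} I. Kuzborskij, L. Cella, N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. AISTATS, 2019.
\bibitem{CBSCFD} C. Chen, L. Luo, W. Zhang, Y. Yu, Y. Lian. Efficient and robust high-dimensional linear contextual bandits. IJCAI, 2020.
\bibitem{DBS} D. Wen et al. Revisiting matrix sketching in linear bandits: achieving sublinear regret via dyadic block sketching. arXiv:2410.10258.
\bibitem{OFUL} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{LS} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{Chu} W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. AISTATS, 2011.
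\bibitem{Jin} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{Sublinear} S. Yang, T. Ren, S. Shakkottai, E. Price, I. Dhillon, S. Sanghavi. Linear bandit algorithms with sublinear time complexity. ICML, 2022.
\bibitem{Tong} B. Tong, D. Korovaitceva, M. Sheshukova, S. Samsonov, J. Komiyama. Accelerating linear bandits with persistent candidate sets. arXiv:2610.13407, 2026.
\bibitem{CHW} K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.
\bibitem{SS} D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
\bibitem{CGO} N. Cesa-Bianchi, C. Gentile, F. Orabona. Robust bounds for classification via selective sampling. ICML, 2009.
\bibitem{SJ} P. Shivaswamy, T. Joachims. Online structured prediction via coactive learning. ICML, 2012.
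\bibitem{BPS} A. B\"armann, S. Pokutta, O. Schneider. Emulating the expert: inverse optimization through online learning. ICML, 2017.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
\bibitem{Defazio} A. Defazio. A simple practical accelerated method for finite sums. NeurIPS, 2016.
\bibitem{CCLY} M. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT, 2019.
\end{thebibliography}

\appendix
\section{Supplementary Proof}
\subsection{Notation in Proof}
We call an event \emph{rare} if its probability is at most $2e^{-cq}$ for a universal $c>0$. The proofs exclude a number of rare events that is polynomial in $N,d,T,q$. For large $C_0$, their union has probability at most $\delta/2$. We argue outside this union, so all the lemmas hold together.

The \emph{value} of an entry in a race is its mean plus its bonus. Since the segments are fixed in advance, so is the set of blocks that are completed.

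\subsection{Technical Lemmas}
\begin{lemma}\label{lem:prune}
Suppose all estimates are within $2^{-k}$ of their values. Then pruning at level $k$ keeps every best entry, and every survivor is within $4\cdot2^{-k}$ of the best value.
\end{lemma}
\begin{proof}
A difference of two estimates is within $2^{1-k}$ of the difference of the two values.
\end{proof}

\begin{lemma}\label{lem:race}
In round $u$ of a race on $n$ entries, every survivor is within $C\sqrt{qn/u}$ of the best value, where $C$ is universal.
\end{lemma}
\begin{proof}
An average in phase $k$ errs by more than $2^{-k}$ with probability at most $2e^{-q/2}$, which is rare. Values lie in $[-1,4]$, so by Lemma \ref{lem:prune} the entries alive in phase $k$ are within $10\cdot2^{-k}$ of the best. The first $k$ phases take $O(qn4^k)$ rounds. Hence $2^{-k}=O(\sqrt{qn/u})$ whenever round $u$ lies in phase $k$.
\end{proof}

\begin{lemma}\label{lem:guess}
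The arm $g=Guess(w,p)$ satisfies $\langle w,x^i-x^g\rangle\le p^{-1/2}$ for all $i$.
\end{lemma}
\begin{proof}
The variable $x_j\|w\|^2/w_j$ has mean $\langle w,x\rangle$ and second moment at most $\|w\|^2\|x\|^2\le1$. By Chebyshev's inequality, a group average errs by more than $p^{-1/2}/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,X_2,\dots\in[0,1]$ be a finite adapted sequence with conditional means $\bar X_1,\bar X_2,\dots$. With probability at least $1-e^{-q}$, we have $\sum_j\bar X_j\le2\sum_jX_j+2q$.
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^{-x}\le1-x/2$. Hence $\exp(\sum_j(\bar X_j/2-X_j))$ has expectation at most $1$, and Markov's inequality applies.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}
\textbf{Cost.} We store $V$ through a matrix $F$ with $FF^\top=V^{-1}$. To add $axx^\top$ to $V$, put $z=F^\top x$ and replace $F$ by
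\[
F-\Bigl(1-(1+a\|z\|^2)^{-1/2}\Bigr)\frac{(Fz)z^\top}{\|z\|^2}.
\]
The Sherman--Morrison formula shows that this is correct. We have $\hat\theta=FF^\top f$, and a probe is $F$ times a standard Gaussian vector. The stated costs follow.

\textbf{Number of pulls.} When probes are drawn, $\hat\sigma(x)^2/\|x\|^2_{V^{-1}}$ has law $\chi^2_q/q$ for each nonzero arm $x$ of each segment. There are at most $NT$ such arms. Outside rare events, therefore,
\[
\tfrac12\|x\|_{V^{-1}}\le\hat\sigma(x)\le2\|x\|_{V^{-1}}
\]
in every test. A measured arm thus has $\|x\|_{V^{-1}}>\eps/8$. Recording $n\le2q/\eps^2$ of its pulls raises $\ln\det V$ by at least
\[
\ln\Bigl(1+\frac{n\eps^2}{64q}\Bigr)\ge\frac{n\eps^2}{128q}.
\]
The matrix $V-I$, with any pending record included, has rank at most $r$ and trace at most $T$. So $\ln\det V\le r\ln(1+T)=O(qr)$. This bounds both the pulls and the completed measurements.

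\textbf{Independence.} Give each estimator its own independent copy of the noise table, and use one more copy for all other rounds. Give each estimator, and the audit of each index $p$, its own random tape. The law of the process is unchanged, because round $t$ uses a single entry of row $t$, chosen from the past.

An estimator's choices to measure, and its running time, are determined by its queries, its probes and its interruptions. For the estimator of index $p$, the queries are uniform draws made in windows fixed in advance. The final stage also starts at rounds fixed in advance. By induction on $k$, the queries to $\mathcal E_k$ and their times depend only on the tapes and on the noise tables of $\mathcal E_1,\dots,\mathcal E_{k-1}$.

So we may fix an estimator and condition on everything except its own noise table. Its queries, pulls and matrices $V$ are then fixed, and its noises are independent and $1$-sub-Gaussian.

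\textbf{Accuracy.} An answer $Y/n$ errs by more than $\eps$ with probability at most $2e^{-q/2}$. For an answer returned by the test, $\|x\|_{V^{-1}}\le\eps/2$ and
\[
\langle x,\hat\theta-\theta^*\rangle=-x^\top V^{-1}\theta^*+\frac1q\sum_t(x^\top V^{-1}x_t)\,\eta_t,
\]
where $x_t$ ranges over the recorded pulls. The first term is at most $\|x\|_{V^{-1}}$ in absolute value, because $V\succeq I$. The second is sub-Gaussian with variance proxy at most $\|x\|^2_{V^{-1}}/q$, because $\sum_tx_tx_t^\top\preceq qV$. Outside a rare event it is also at most $\|x\|_{V^{-1}}$ in absolute value. The total error is at most $\eps$. \qed

\subsection{Proof of Lemma \ref{lem:block}}
\textbf{Parameters.} Since $T_p\le T'$ and $T_p\le\sqrt{JhT_p}$, we have $T_p/\sqrt p\le\Gamma_1$ and $\gamma T_p\le\Gamma_2$. Hence
\begin{equation}\label{eq:kT}
\kappa T_p\le\Gamma .
\end{equation}
Blocks of index $1$ occupy $O(qT_1)$ rounds, and at most $T_1/h$ of them are completed. For $p\ge2$, each block begun follows a completed block of length at least $h$, so at most $T_p/h$ blocks are begun. If $\kappa=1$, both claims now follow from \eqref{eq:kT}, because all gaps are at most $2$. Assume from now on that $\kappa<1$; in particular $p\ge2$.

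Since $p^{-1/2}\le\sqrt{N/h}$, we have
\[
1\le N/B\le h\kappa^2\le N .
\]
Together with $h\le D$, this gives $h\le U$ and $m\le N$. In cases (b) and (c) we have $\gamma<\min\{1,\sqrt{N/h}\}$, so $\gamma$ equals $\sqrt{D/T_p}$ or $(N/T_p)^{1/4}$. Either way,
\begin{equation}\label{eq:U}
U/\kappa\le\kappa T_p\le\Gamma .
\end{equation}
In case (c), $U=D$. The condition on $N$ gives $r/\kappa\le d^{3/2}\le D$ and $rd^2/B\le D$, so in that case
\begin{equation}\label{eq:learn}
r/\kappa^2+rd^2/B\le2D/\kappa\le2\Gamma .
\end{equation}

\textbf{Timing.} A record, a guess, the list in case (a) or (b), and an update of $w_p$ each take $O(qpN)$ operations, that is, $O(qh)$ rounds. In case (c), $m=\lceil pN/d\rceil$, so all $m$ tests together take $O(qh)$ rounds. One whole query also takes $O(qh)$ rounds, since $\kappa^{-2}\le h$. For large $C_1$, each step of a completed block therefore fits in $Q$ rounds, and every query started in it is finished.

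Call a completed block \emph{slow} if it is in case (c) and starts fewer than $m$ queries. Such a block spends at least $Q/4\ge h$ rounds on completed measurements and their records. By Lemma \ref{lem:est} and \eqref{eq:learn},
\begin{equation}\label{eq:slow}
h\cdot\#\{\text{slow blocks}\}=\tO\bigl(r/\kappa^2+rd^2/B\bigr)=\tO(\Gamma).
\end{equation}

\textbf{Proof of (ii).} The race has at most $4h\kappa^2$ entries. For large $C_1$, Lemma \ref{lem:race} puts every survivor in its round $u$ within $\kappa\sqrt{Q/u}$ of the best value. The standby arm is an entry, and no bonus exceeds $3\kappa$. So a race, finished or not, contributes at most
\[
\sum_{u\le Q}\bigl(3\kappa+\kappa\sqrt{Q/u}\bigr)\le5\kappa Q .
\]
Over at most $T_p/h$ blocks this is $O(q\Gamma)$. The measurements in case (c) contribute $O(q^2r/\kappa^2)=\tO(\Gamma)$. All other rounds play the standby arm and contribute nothing. This proves (ii).

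\textbf{Progress of $w_p$.} In a completed block, the winner's value is within $\kappa$ of the best value. If the bonus entry loses, the \emph{gain} $G=\mu(a)-\mu(g)$ is therefore at least $2\kappa$. In particular $\Delta(a)\le\Delta(g)$ in every completed block.

Consider an update, and let $z=x^a-x^g$. Then $\|z\|\le2$ and $\langle\theta^*,z\rangle=G$, and Lemma \ref{lem:guess} gives $\langle w_p,z\rangle\le\kappa$. Projection does not increase the distance to $\theta^*$. So the update lowers $\|w_p-\theta^*\|^2$ by at least
\[
\frac\kappa2(G-\kappa)-\frac{\kappa^2}4\ge\frac{\kappa G}8 .
\]
Initially $\|w_p-\theta^*\|^2\le1$, and therefore
\begin{equation}\label{eq:gain}
\sum_{\text{updates}}G\le8/\kappa .
\end{equation}

\textbf{Proof of (i).} In case (a) an optimal arm enters the race, so $\Delta(a)\le4\kappa$, and \eqref{eq:kT} gives the claim.

In cases (b) and (c), index the completed blocks by $s$ and put $Y_s=\max\{0,\Delta(g)-6\kappa\}\in[0,2]$. This is determined before the audit. Fix an optimal arm in each segment. Let $m_s\le m$ be the number of uniform draws in block $s$, and let $\chi_s$ count those that hit this arm. Since $m_s\le N$, the event $\chi_s>q$ has probability at most $1/q!$ and is rare.

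Suppose that $\chi_s\ge1$ and $Y_s>0$. Then $Z$ contains an arm with gap at most $2\kappa$; in case (c) this follows from Lemma \ref{lem:est}. The winner's value is thus at least $\max_i\mu(i)-3\kappa$. The value $\mu(g)+3\kappa$ of the bonus entry is smaller than this, so that entry loses, and $G\ge\Delta(g)-3\kappa\ge Y_s$. By \eqref{eq:gain},
\[
\sum_s\chi_sY_s\le8q/\kappa .
\]
Apply Lemma \ref{lem:mart} to the successive draws in completed blocks, with $X=\frac12Y_s\mathbf 1\{\text{hit}\}$. Whether a draw is made is decided before its outcome is known, so its conditional mean is $Y_s/(2N)$. We obtain
\[
\sum_sm_sY_s\le2N\sum_s\chi_sY_s+4Nq\le20Nq/\kappa .
\]
A block that is not slow has $m_s=m\ge hN/U$. Therefore
\[
h\sum_s\Delta(a)\le6\kappa T_p+2h\cdot\#\{\text{slow blocks}\}+20qU/\kappa .
\]
By \eqref{eq:kT}, \eqref{eq:U} and \eqref{eq:slow}, this is $\tO(\Gamma)$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
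In an opening block, write
\[
\Delta(i_t)=\Delta(\text{standby})+\bigl(\mu(\text{standby})-\mu(i_t)\bigr).
\]
Blocks of index $1$ cost $O(qT_1)=\tO(\Gamma)$ in total. For $p\ge2$, the standby arm is the output of a completed block of index $p/2$, and it is in force for at most $4Q=O(qh)$ rounds. Lemma \ref{lem:block}(i) for $p/2$ and Lemma \ref{lem:block}(ii) for $p$ bound the total regret of index $p$ by $\tO(\Gamma)$. There are $O(q)$ indices.

Now consider the final stage of one segment. It makes at most $KN$ tests and, by Lemma \ref{lem:est}, $O(Kqr)$ records, counting one pending record per level. These take $\tO(Nd+rd^2)=\tO(Nd)$ operations. So the standby arm is played in $\tO(D)$ rounds. That arm is the output of block $p^*$, for which $h>D/2$. By Lemma \ref{lem:block}(i), these rounds cost $\tO(\Gamma)$ over all segments.

By Lemmas \ref{lem:est} and \ref{lem:prune}, every arm pulled by $\mathcal E_k$ has gap at most $8\cdot2^{-k}$. Over all segments these pulls cost at most
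\[
8\cdot2^{-k}\min\{T,\,O(q^2r4^k)\}=O(q\sqrt{rT}).
\]
There are $K=O(q)$ levels. The rounds after level $K$ cost at most $4\cdot2^{-K}T\le4\sqrt T$. Adding these bounds proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
A \emph{needle array at $(i,j)$} has entry $1$ in row $i$ and column $j$, and zeros elsewhere.

\begin{lemma}\label{lem:needle}
Suppose a segment has a needle array at $(i,j)$, with $\theta^*_j=\eps>0$. Suppose that, given everything before the segment, $(i,j)$ is uniform on $[N]\times P$ for some $P\subseteq[d]$. If
\[
n\le\min\bigl\{N|P|/(8B),\ N/(16\eps^2)\bigr\},
\]
then the first $n$ rounds of the segment have expected regret at least $\eps n/4$.
\end{lemma}
\begin{proof}
Condition on the learner's state at the start of the segment. Let $n_i$ count the pulls of arm $i$ in the $n$ rounds. Put $F_{ij}=1$ if entry $(i,j)$ is read in these rounds, and $F_{ij}=n_i/n$ otherwise.

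Let $\mathbb P_0$ be the law of the run when the array is zero and all rewards have mean $0$. Let $\mathbb P_i$ be the same, except that arm $i$ has mean $\eps$. The true run can be coupled to agree with $\mathbb P_i$ until entry $(i,j)$ is read, so $F_{ij}$ has the same expectation in both.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\eps^2\E_0[n_i]/2$. By Pinsker's inequality,
\[
\E_i[F_{ij}]\le\frac{\E_0[n_i]}n+\mathbb P_0\bigl((i,j)\text{ is read}\bigr)+\frac\eps2\sqrt{\E_0[n_i]} .
\]
Average over $(i,j)$. At most $Bn$ entries are read and $\sum_in_i=n$, so by concavity the average is at most
\[
\frac1N+\frac{Bn}{N|P|}+\frac\eps2\sqrt{\frac nN}\le\frac12+\frac18+\frac18=\frac34 .
\]
The regret is $\eps(n-n_i)\ge\eps n(1-F_{ij})$, and the claim follows.
\end{proof}

We give three distributions over instances. Each is cut off at round $T$, or its last segment is extended to round $T$. Needle rows are independent and uniform, and $e_j$ denotes a coordinate vector.

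\textbf{The term $\Gamma_1$.} Put
\[
k=\max\{1,\lfloor T'B/(JN)\rfloor\}\le d,\qquad\eps=k^{-1/2},\qquad\theta^*=\eps(e_1+\dots+e_k).
\]
Use $J$ segments of length $n=\lfloor Nk/(16B)\rfloor\ge1$, with needle columns independent and uniform in $[k]$. Lemma \ref{lem:needle} applies to each segment. We have $Jn\ge T'/64$ and $\eps\ge\min\{1,\Gamma_1/T'\}$, so the expected regret is at least $\min\{T',\Gamma_1\}/256$. If $T'<\Gamma_1$, then $T'<JN/B\le JD$, which forces $T'=T$. So this bound equals $\min\{T,\Gamma_1\}/256$.

\textbf{The term $\Gamma_2$.} If $J>d/2$, then $\Gamma_2\le\min\{T,\sqrt2\,\Gamma_1\}$ and the previous bound suffices. Otherwise put
\[
\eps=\Gamma_2/T'\le1,\qquad k=\min\{J,\lfloor\eps^{-2}\rfloor\},\qquad n=\bigl\lfloor\min\{D,N/\eps^2\}/16\bigr\rfloor\ge1 .
\]
Draw distinct columns $j_1,\dots,j_k$ uniformly and let $\theta^*=\eps\sum_se_{j_s}$, which has norm at most $1$. Use $k$ segments of length $n$, the $s$-th with its needle in column $j_s$.

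The history before segment $s$ involves only the earlier needles. Given these needles and that history, $j_s$ is uniform on at least $d/2$ columns, so Lemma \ref{lem:needle} applies. By the definitions of $T'$ and $\Gamma_2$, each of
\[
JD,\qquad JN/\eps^2,\qquad D/\eps^2,\qquad N/\eps^4
\]
is at least $T'$. Hence $kn\ge T'/64$, and the expected regret is at least $\eps T'/256=\Gamma_2/256$.

\textbf{The term $\sqrt{dT}$.} Use one segment whose arms are $e_1,\dots,e_d$ and $N-d$ zero vectors. Let $\theta^*=\eps e_i$, with $i$ uniform in $[d]$ and $\eps=\frac14\min\{1,\sqrt{d/T}\}$. Compare with $\theta^*=0$ as in Lemma \ref{lem:needle}. The expected fraction of rounds spent on arm $i$ is at most $1/d+\frac\eps2\sqrt{T/d}\le3/4$. So the expected regret is at least $\min\{T,\sqrt{dT}\}/16$.

The largest of the three bounds is $\Omega(\min\{T,\sqrt{dT}+\Gamma\})$, and some instance in the corresponding distribution attains it. The argument charged only reads of the array.

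Finally, suppose there is a warm-up and $J,T\ge2$. Begin with a one-round segment whose array is zero, and continue with the constructions for $J-1$ and $T-1$. The warm-up sees nothing that depends on the random instance, and the bound changes by a constant factor. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}
For positive weights $v_i$ on a nonempty set of arms, put $W=\sum_iv_i$ and $V=I+\sum_iv_ix^i(x^i)^\top$. The next lemma specializes Point-SAGA \cite{Defazio}; we include a proof.

\begin{lemma}\label{lem:solve}
Given $b$, one can compute $u$ with $\E\|u-V^{-1}b\|^2\le4e^{-2q}\|b\|^2$ in $O(qd(N+\sqrt{NW}))$ operations.
\end{lemma}
\begin{proof}
Let $\omega=\max\{1,W/N\}$ and split each weight into $\lceil v_i/\omega\rceil$ equal parts. This writes $V=I+\sum_{j\le s}z_jz_j^\top$ with $s\le2N$ and $\|z_j\|^2\le\omega$. Put $\rho=1/(s\sqrt\omega)$. Start from $u=0$ and $\alpha=0\in\mathbb R^s$. Each step draws $j$ uniformly, solves
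\[
\bigl((1+\rho)I+\rho sz_jz_j^\top\bigr)u^+=u+\rho\Bigl(b-\sum_i\alpha_iz_i+s\alpha_jz_j\Bigr),
\]
and sets $\alpha_j\leftarrow\langle z_j,u^+\rangle$. A step costs $O(d)$ if the sum is maintained.

Let $u^*=V^{-1}b$, $e=u-u^*$ and $a_i=\alpha_i-\langle z_i,u^*\rangle$. Then $a_j^+=\langle z_j,e^+\rangle$ and
\[
(1+\rho)e^++\rho sa_j^+z_j=e+\rho\Bigl(sa_jz_j-\sum_ia_iz_i\Bigr).
\]
Put $c_i=2\rho s+\rho^2s^2\|z_i\|^2\le3$ and $\Phi=(1+\rho)^2\|e\|^2+\sum_ic_ia_i^2$. The squared norm of the left side is at least $(1+\rho)^2\|e^+\|^2+c_j(a_j^+)^2$. The bracket on the right has mean zero, so the right side has expected squared norm at most $\|e\|^2+\rho^2s\sum_i\|z_i\|^2a_i^2$. The unchanged coordinates contribute $(1-1/s)\sum_ic_ia_i^2$ in expectation. Hence
\[
\E\Phi^+\le\|e\|^2+\sum_i(c_i-2\rho)a_i^2\le(1-2\rho/3)\Phi .
\]
Initially $\Phi\le4\|u^*\|_V^2\le4\|b\|^2$, so $\lceil3q/\rho\rceil$ steps suffice.
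\end{proof}

In the uses below, $W$ and $\E\|b\|^2$ are polynomial in $N,d,T,q$. Since $V\preceq(1+W)I$, Markov's inequality gives $\|u-V^{-1}b\|_V\le1/10$ outside a rare event. Then $\langle x,u\rangle$ has error at most $\|x\|_{V^{-1}}/10$ for every $x$.

The learner executes its program in slices, as in Section 4.2, with a current survivor as the standby arm. Starting from $Z=[N]$, it runs phases $k=1,\dots,K$ and then plays a survivor. Phase $k$ uses $\tau=2^{-k}/6$.

\textbf{Design.} Start with $v_i=1/N$ on $Z$ and all arms active. In each iteration, compute $q$ probes by applying Lemma \ref{lem:solve} to
\[
b=\xi_0+\sum_i\sqrt{v_i}\,\xi_ix^i\sim\mathcal N(0,V),
\]
where the vector $\xi_0$ and the scalars $\xi_i$ are independent standard Gaussians. Outside rare events, exact probes give $\hat\sigma(x^i)\in[0.9,1.1]\cdot\|x^i\|_{V^{-1}}$, so the computed probes are correct within a factor of $2$. Permanently retire the active arms with $\hat\sigma(x^i)\le\tau/2$, and double the weights of the other active arms. Stop when no arm is active.

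Since $V$ only grows, at the end $\|x^i\|_{V^{-1}}\le\tau$ on $Z$. An arm whose weight is about to be doubled has $\|x^i\|_{V^{-1}}>\tau/4$. Also $v_i\|x^i\|^2_{V^{-1}}\le1$ and $\sum_iv_i\|x^i\|^2_{V^{-1}}\le r$. The first inequality limits the number of iterations to $O(\log(N/\tau))$. The second shows that an iteration adds weight at most $16r/\tau^2$. So $W=\tO(r/\tau^2)$. As $r\le N$, the design takes $\tO(Nd/\tau)$ operations.

\textbf{Estimation.} Pull $n=\lceil qW\rceil$ arms $x_t$, drawn independently with probabilities $v_i/W$, and accumulate the rewards by arm. Apply Lemma \ref{lem:solve} to $b=(W/n)\sum_ty_tx_t$, obtaining $u$. Prune the estimates $\langle x^i,u\rangle$ at level $k$.

Fix an arm $x$ of $Z$ and put $a_t=(W/n)x^\top V^{-1}x_t$, so that $x^\top V^{-1}b=\sum_ta_ty_t$. This sum has mean $\langle x,\theta^*\rangle-x^\top V^{-1}\theta^*$, so its bias is at most $\tau$. Moreover $|a_t|\le\tau^2/q$ and $\sum_t\E a_t^2\le\tau^2/q$. Take $\lambda=\pm q/\tau$, so that $|\lambda a_t|\le1/2$. Using Assumption \ref{as:1} and $e^z\le1+z+z^2$ for $|z|\le1$, we get, conditionally on the past,
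\[
\E e^{\lambda a_ty_t}\le\E e^{\lambda a_t\langle x_t,\theta^*\rangle+\lambda^2a_t^2/2}\le\exp\bigl(\lambda\E[a_ty_t]+3\lambda^2\E a_t^2\bigr).
\]
So the sum deviates from its mean by more than $4\tau$ with probability at most $2e^{3q-4q}$, which is rare. With the bias and the solver error, each estimate is within $6\tau=2^{-k}$ of its mean reward.

\textbf{Regret.} By Lemma \ref{lem:prune}, every arm played in phase $k$ has gap at most $8\cdot2^{-k}$. The phase lasts at most $\min\{T,\tO(r4^k+2^kNd/B)\}$ rounds, so it costs $\tO(\sqrt{rT}+Nd/B)$. There are $O(q)$ phases, and the remaining rounds cost at most $4\sqrt T$. \qed

\end{document}
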